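# THE NUMBER OF EIGENVALUE PROBLEMS NEEDED TO MAXIMIZE A GENERALIZED RAYLEIGH QUOTIENT PLUS A QUADRATIC FORM IN $r$ ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xia maximize a generalized Rayleigh quotient plus a quadratic form on the unit sphere to accuracy $\epsilon$ by solving $O(\epsilon^{-3}\log\epsilon^{-1})$ maximum eigenvalue problems in sequence. We determine how far their number and their sequential depth can be reduced. We consider algorithms that access the data through leading eigenvectors of linear combinations of the input matrices, requested in $r$ parallel rounds. For normalized data and a fixed bound $\kappa>1$ on the condition number of the denominator, the optimal number of eigenvalue problems is $\Theta(\epsilon^{-1/(2-2(2/3)^r)})$, with constants independent of $r$. The lower bound holds for randomized algorithms and diagonal matrices, and a deterministic algorithm attains it. Hence the best count is $\Theta(\epsilon^{-1/2})$, and $\log_{3/2}\ln\epsilon^{-1}+O(1)$ rounds are necessary and sufficient to reach it. For the semidefinite version of the problem with a fixed number $m$ of quotients, the exponent is multiplied by $m$. For one quotient, the algorithm also returns an $\epsilon$-optimal unit vector in randomized linear time, which Wang and Xia left open.

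**Key words.** fractional programming, Rayleigh quotient, oracle complexity, lower bound, parallel algorithm

**AMS subject classifications.** 90C26, 90C32, 90C60, 68Q17

## 1. Introduction.

This paper concerns the complexity of the problem

$$\text{(P)}\qquad \max_{x\in\mathbb R^n,\ \|x\|=1}\ f(x)=\frac{x^TBx}{x^TWx}+x^TDx,$$

with symmetric $B,W,D$ and $W\succ0$. Zhang [19] introduced (P), motivated by sparse Fisher discriminant analysis. It can have local maximizers that are not global.

Nguyen, Sheu, and Xia [11] reduced (P) to a one-dimensional search over semidefinite programs. X. H. Wang, L. F. Wang, and Xia [17] proved that $O(\epsilon^{-1})$ such programs give accuracy $\epsilon$. An approximation scheme for sums of ratios over the semidefinite cone appears in [18]. Later methods use nonlinear eigenvector equations [8] or homotopy [3].

Our starting point is the work of Wang and Xia [16]. They fix $\alpha=x^TWx$, minimize

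$$\alpha\nu+\lambda_{\max}(D+B/\alpha-\nu W)\tag{1.1}$$

over $\nu$ by bisection, and search over $\alpha$ by branch and bound. When the extreme eigenvalues of $W$ are separated from the others, they bound the number of maximum eigenvalue problems by $O(\epsilon^{-3}\log\epsilon^{-1})$. The Lanczos method then approximates the optimal value in time linear in the number of nonzero entries. Recovering a solution in linear time is left open in [16, Remark 5.1].

Both loops of that method are sequential. We ask how many eigenvalue problems are necessary, and how many of them must wait for one another. For normalized data with a fixed bound on the condition number of $W$, we prove that the optimal total number in $r$ rounds is

$$\Theta\big(\epsilon^{-1/(2-2(2/3)^r)}\big),\tag{1.2}$$

uniformly in $r$. The first exponents are as follows.

| rounds | 1 | 2 | 3 | 4 | $\lceil\log_{3/2}\ln\epsilon^{-1}\rceil$ or more |
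|---|---|---|---|---|---|
| exponent of $1/\epsilon$ | $3/2$ | $9/10$ | $27/38$ | $81/130$ | $1/2$ |

Thus one nonadaptive round already improves the bound of [16], while no amount of adaptivity improves on $\epsilon^{-1/2}$. The lower bound concerns methods that see the matrices only through these eigenvalue problems. It is not a lower bound on arithmetic operations.

The ratio $2/3$ has a geometric explanation. The minimizers of (1.1) form a valley in the $(\alpha,\nu)$-plane. A feature of height $\delta^2$ on the valley floor can be invisible outside a region of length $\delta$ and width $\delta^2$. If the valley has been located to within $\Delta^2$, finding such a feature in one round takes about $\Delta^2/\delta^3$ trials. Our construction nests $r$ such features while keeping the height of the floor constant, so that no part of the valley can be discarded.

Several ingredients have precedents. A grid of size $\epsilon^{-1/2}$ per nonconvex direction was used by Vavasis [15] for indefinite quadratic programming. Hiding a small perturbation is a classical lower-bound technique [10], and the parallel oracle model is due to Nemirovski [9]. Geometrically converging exponents and doubly logarithmic round counts occur in parallel comparison problems [4, 14] and batched bandits [2]. The closest results of this form in optimization that we know concern local search [1] and stationary points [20], with different problems and oracles. We know of no earlier lower bound on the number of eigenvalue problems for (P).

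Section 2 defines the model and states the main theorem, for any fixed number of quotients. Section 3 proves the lower bound. Section 4 gives a max–min reformulation, from which section 5 derives the matching algorithm and its consequences.

We write $v(\cdot)$ for an optimal value, $A\bullet X=\operatorname{tr}(AX)$, and $\mathbf 1$ for the all-ones vector. Unmarked norms are Euclidean or spectral. For a positive vector $s$, the vector $1/s$ has entries $1/s_i$. Throughout, $\theta=2/3$, and $c,C$ denote positive constants that depend only on the parameters $m,\kappa$ introduced below.

## 2. The eigenvalue model.

Fix an integer $m\ge1$ and a number $\kappa>1$. A *normalized instance* consists of symmetric $n\times n$ matrices $B_i,W_i,D$ with

$$\|B_i\|\le1,\qquad I\preceq W_i\preceq\kappa I,\qquad i=1,\dots,m.$$

Both $n$ and $D$ are unrestricted. Scaling normalizes any instance of (P) with $B\ne0$, and replaces $\epsilon$ by $\epsilon\lambda_{\min}(W)/\|B\|$. Consider

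$$(\mathrm R_m)\qquad\max\Big\{\sum_{i=1}^m\frac{B_i\bullet X}{W_i\bullet X}+D\bullet X:\ X\succeq0,\ \operatorname{tr}X=1\Big\}.$$

Let $z(X)=((B_i\bullet X)_i,(W_i\bullet X)_i,D\bullet X)$, and let $K\subset\mathbb R^{2m+1}$ be the compact convex set of these points for feasible $X$. Then $(\mathrm R_m)$ maximizes

$$F(z)=d+\sum_{i=1}^m b_i/w_i\quad\text{over } z=(b,w,d)\in K.$$

For diagonal data, $(\mathrm R_m)$ is equivalent to its restriction to $X=xx^T$, as one sees by taking $x_k=\sqrt{X_{kk}}$. For $m=1$ this is true of all data, by the following standard rank reduction.

**LEMMA 2.1.** *Let $m=1$, let $x_1,\dots,x_k$ be unit vectors, and let $Z=\operatorname{conv}\{z(x_ix_i^T)\}$. Then $\max_ZF$ is attained on a segment joining two of these points. The span of the corresponding two vectors contains a unit vector $x$ with $f(x)\ge\max_ZF$. In particular, $v(\mathrm R_1)=v(\mathrm P)$.*

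*Proof.* As in the proof of [16, Theorem 2.1], fix $w$ at its optimal value. What remains is a linear program in the convex weights with two equations, so two nonzero weights suffice.

Let $X$ be the resulting matrix, and suppose it has rank two. The feasible matrices whose range lies in that of $X$ form a disc, and its boundary consists of matrices $xx^T$. Some chord through $X$ keeps $W\bullet X$ constant. The objective is affine on this chord, so one endpoint is at least as good as $X$. ∎

A *call* specifies a real linear combination of the matrices $B_i,W_i,D$. The *answer* is a unit eigenvector $x$ for its largest eigenvalue, together with all products $B_ix,W_ix,Dx$. Subspace methods built on the returned eigenvectors are therefore included.

A *round* is a finite set of calls chosen from the answers of earlier rounds. Its size may be chosen adaptively. The algorithm knows $m,\kappa,n,\epsilon$, has no other access to the instance, and may do any further computation.

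Let $Q_r(\epsilon)$ be the least $Q$ for which some randomized algorithm, always using at most $r$ rounds and $Q$ calls, finds a feasible point of $(\mathrm R_m)$ with value at least $v(\mathrm R_m)-\epsilon$. It must succeed with probability at least $2/3$ on every normalized instance, whichever valid answers it receives. Define

$$\beta_r=\frac{m}{2(1-\theta^r)}.$$

**THEOREM 2.1.** *For every $m\ge1$ and $\kappa>1$ there are $c,C,\epsilon_0>0$ such that, for all $r\ge1$ and $0<\epsilon\le\epsilon_0$,*

$$c\,\epsilon^{-\beta_r}\le Q_r(\epsilon)\le C\,\epsilon^{-\beta_r}.$$

The two inequalities are Theorems 3.1 and 5.1. By Lemma 2.1, the case $m=1$ is the statement (1.2) about (P).

## 3. A lower bound.

### 3.1. Instances with nested valleys.

We may assume $\kappa\le2$, since enlarging $\kappa$ enlarges the class of instances. Put

$$\bar\alpha=\frac{1+\kappa}2,\quad \omega=\frac{\kappa-1}4,\quad \Omega=[1/\kappa,1]^m,\quad \Omega^\circ=\{s\in\Omega:\|1/s-\bar\alpha\mathbf 1\|_\infty\le\omega/2\}.$$

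The cube $\Omega^\circ$ lies in the interior of $\Omega$. We repeatedly use that $\|1/s-w\|_\infty\le1$ for $s\in\Omega$ and $w\in[1,\kappa]^m$.

Let $\Gamma=\Gamma(m,\kappa)\ge66m$ be a sufficiently large constant. Call scales $\delta_0,\dots,\delta_r$ *admissible* if

$$\delta_0\le1,\qquad\delta_j\le\delta_{j-1}/\Gamma\quad(1\le j\le r),\qquad\delta_r=\sqrt\epsilon.$$

Fix such scales. For $0\le j\le r$ let

$$\tau_j=2^{j-r},\qquad\omega_j=\omega(1-\tau_j/2).$$

Then $\sum_j\tau_j\le2$, $\omega_r=\omega/2$, and $\omega_{j-1}-\omega_j=\omega\tau_j/4$. The weights $\tau_j$ will keep all constants independent of $r$.

Let $\varphi(s)=\prod_i\cos^2(\pi s_i/2)$ on $[-1,1]^m$, and $\varphi=0$ elsewhere. This function has a Lipschitz gradient, its integer translates sum to one, and $\varphi\ge4^{-m}$ on $[-\frac23,\frac23]^m$. Draw vectors $\xi_{j,k}$, for $0\le j\le r$ and $k\in\mathbb Z^m$, independently and uniformly from $[-1,1]^m$. The position and height of the $j$th valley are

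$$a_j(s)=-\frac18\mathbf 1+\mu\sum_{l=0}^j\tau_l\delta_l^2\sum_k\xi_{l,k}\,\varphi(s/\delta_l-k),\qquad h_j=-m\mu\sum_{l=j+1}^r\tau_l\delta_l^2,$$

where $\mu\in(0,\frac14]$ is fixed below. Thus $h_r=0$, $|h_j|\le m$, and $\|a_j(s)\|_\infty\le1$. Moreover,

$$\|a_l(s)-a_j(s)\|_1\le h_l-h_j\le\tfrac m2\delta_{j+1}^2\qquad(j<l).\tag{3.1}$$

For $w\in\{\bar\alpha\pm\omega_j\}^m$ define

$$g_{j,w}(s)=h_j-\langle1/s-w,\ a_j(s)\rangle,\qquad s\in\Omega.$$

Up to a constant, this is $\sum_i1/(8s_i)$ plus a random perturbation. The first term has partial derivatives in $[-\frac12,-\frac18]$ and Hessian between $\frac14I$ and $2I$. The $l$th term of the perturbation has a gradient whose norm and Lipschitz constant are at most $C\mu\tau_l$. Fix $\mu=\mu(m,\kappa)$ so small that these bounds sum to at most $\frac18$.

Then $\|\nabla g_{j,w}\|_\infty\le1$. The tangent function $\bar g_{j,w,t}(s)=g_{j,w}(t)+\langle\nabla g_{j,w}(t),s-t\rangle$ satisfies

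$$\tfrac1{16}\|s-t\|^2\le E_{j,w,t}(s):=g_{j,w}(s)-\bar g_{j,w,t}(s)\le2\|s-t\|^2\qquad(s,t\in\Omega).\tag{3.2}$$

A diagonal instance is a list of points $(b,w,d)$, one for each coordinate, and $K$ is their convex hull. Let $\Omega_\epsilon=\Omega\cap\sqrt\epsilon\,\mathbb Z^m$. For large $\Gamma$, each point of $\Omega$ is within distance $\sqrt{m\epsilon}$ of $\Omega_\epsilon$. The *null instance* has the following coordinates, in a fixed order with the anchors first.

* The *anchors* are the points $(b,w,-3m)$ with $b\in\{\pm1\}^m$ and $w\in\{\bar\alpha\pm\omega\}^m$, together with $(0,\mathbf 1,-3m)$ and $(0,\kappa\mathbf 1,-3m)$.
* For $0\le j\le r$, $w\in\{\bar\alpha\pm\omega_j\}^m$, and $t\in\Omega_\epsilon$, the coordinate with label $(j,w,t)$ is the point $(b,w,d)$ determined by $d+\langle s,b\rangle\equiv\bar g_{j,w,t}(s)$.

This instance is normalized. Also $|d|\le3m$ in every coordinate, because $|g_{j,w}|\le2m$. The matrices $W_i$ are not random.

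Independently of $\xi$, draw $t^\circ$ uniformly from $\Omega_\epsilon\cap\Omega^\circ$. Counting grid points gives, for large $\Gamma$,

$$\Pr\{\|s-t^\circ\|_\infty\le\Delta\}\le C\Delta^m\qquad(s\in\mathbb R^m,\ \Delta\ge\sqrt\epsilon).\tag{3.3}$$

The *planted instance* is obtained by adding $3\epsilon$ to the $2^m$ diagonal entries of $D$ with labels $(r,w,t^\circ)$. The null instance does not depend on $t^\circ$.

We analyze both instances through the Lagrangian underlying (1.1),

$$\ell_z(s,\nu)=d+\langle s,b\rangle+\langle\nu,1/s-w\rangle.$$

It is affine in $z$ and equals $F(z)$ when $s=1/w$. For the coordinate $(j,w,t)$ of the null instance and $s\in\Omega$,

$$\ell_z(s,\nu)=h_j+\langle1/s-w,\ \nu-a_j(s)\rangle-E_{j,w,t}(s).\tag{3.4}$$

**LEMMA 3.1.** *The null instance has optimal value at most $0$. The planted instance has optimal value at least $3\epsilon$, and each of its $\epsilon$-optimal points $(b,w,d)$ satisfies $\|1/w-t^\circ\|\le4\sqrt\epsilon$.*

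*Proof.* Given $z=(b,w,d)\in K$, take $s=1/w\in\Omega$ and $\nu=a_r(s)$. By (3.1) and (3.4), every labeled coordinate of the null instance has $\ell\le0$. Every anchor has $\ell\le-3m+m+m<0$. Averaging gives $F(z)\le0$.

In the planted instance, the same argument and (3.2) give

$$F(z)\le\max\{0,\ 3\epsilon-\|s-t^\circ\|^2/16\}.$$

Since $t^\circ\in\Omega^\circ$, some convex combination of the raised coordinates has $w=1/t^\circ$. Each raised coordinate has $\ell(t^\circ,a_r(t^\circ))=3\epsilon$, so this combination has value $3\epsilon$. An $\epsilon$-optimal point therefore has $F\ge2\epsilon$, and the last claim follows. ∎

### 3.2. What a call can reveal.

We answer each call with the first maximizing coordinate vector. If the coefficient of $D$ is nonpositive, an anchor is a maximizer, so the answer is an anchor. Every other call can be scaled to

$$D+\sum_is_iB_i-\sum_i\nu_iW_i,\qquad s,\nu\in\mathbb R^m.$$

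If $s\in\Omega$, its answer maximizes $\ell_z(s,\nu)$. For $1\le j\le r$, say that such a call is *$j$-critical* if

$$\|s-t^\circ\|_\infty\le11m\delta_j\quad\text{and}\quad\|\nu-a_{j-1}(s)\|_\infty\le\frac{24m\delta_j^2}{\omega\tau_j}.\tag{3.5}$$

Let $V_j$ be the set of labels $(l,w,t)$ with $l\ge j$ and $\|t-t^\circ\|_\infty\le2\delta_j$. Then $V_1\supseteq\dots\supseteq V_r$, and $V_r$ contains the raised coordinates.

**LEMMA 3.2.** *In either instance, a call whose answer lies in $V_j$ is $j$-critical.*

*Proof.* Let the answer be $(l,w,t)\in V_j$. Comparing it with the coordinates $(l,w,t')$ shows that $s$ lies in

$$H=\{s'\in\mathbb R^m:\ \bar g_{l,w,t}(s')+3\epsilon\ge\bar g_{l,w,t'}(s')\ \text{ for all }t'\in\Omega_\epsilon\}.$$

This set is convex and contains $t$. For $s'\in H\cap\Omega$, choose $t'$ within $\sqrt{m\epsilon}$ of $s'$. Then (3.2) gives $\|s'-t\|^2/16\le3\epsilon+2m\epsilon$, so $\|s'-t\|\le9\sqrt{m\epsilon}$.

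The ball of radius $10\sqrt{m\epsilon}$ about $t$ lies within $\ell_\infty$-distance $12m/\Gamma$ of $t^\circ$. For large $\Gamma$ it is therefore contained in $\Omega$. By convexity, all of $H$ lies within $9\sqrt{m\epsilon}$ of $t$. This proves that $s\in\Omega$ and gives the first inequality of (3.5).

Now put $p=\nu-a_{j-1}(s)$, and choose $t'\in\Omega_\epsilon$ within $\sqrt{m\epsilon}$ of $s$. By (3.4), the best coordinate of the form $(j-1,w',t')$ has

$$\ell\ge h_{j-1}+\langle1/s-\bar\alpha\mathbf 1,p\rangle+\omega_{j-1}\|p\|_1-2m\epsilon.$$

By (3.1), (3.4), and $\omega_l\le\omega_j$, the answer has

$$\ell\le h_l+\langle1/s-\bar\alpha\mathbf 1,p\rangle+\omega_j\|p\|_1+(h_l-h_{j-1})+3\epsilon.$$

Consequently,

$$\tfrac14\omega\tau_j\|p\|_1\le2(h_l-h_{j-1})+5m\epsilon\le6m\delta_j^2,$$

which gives the second inequality. ∎

**LEMMA 3.3.** *Run a deterministic algorithm with at most $Q$ calls on both instances. Let $\Pi$ be the probability that the two runs differ. Then $\Pi\le CQ\epsilon^{m/2}$. If the algorithm uses at most $r$ rounds, then also*

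$$\Pi\le CQ\sum_{j=1}^r\Big(\frac{\delta_j^3}{\tau_j^2\delta_{j-1}^2}\Big)^m.\tag{3.6}$$

*Proof.* Lemma 3.2 has the following consequence.

$(*)$ Suppose two instances of the construction share $t^\circ$, the function $a_{j-1}$, and all entries outside $V_j$. Then they give the same answer to each call that is not $j$-critical.

Indeed, both answers are the first maximizer among the coordinates outside $V_j$.

Let $N_j$ count the calls of the null run that satisfy the first inequality of (3.5). That run is independent of $t^\circ$, so (3.3) yields

$$\mathbb E N_j\le CQ\delta_j^m.\tag{3.7}$$

By $(*)$, the two runs agree if $N_r=0$. This proves the first assertion.

For the second, let $\mathcal E_j$ be the event that, for each $i\le j$, round $i$ of the null run contains no $i$-critical call. The event $\mathcal E_0$ is certain. Applying $(*)$ round by round shows that the two runs agree on $\mathcal E_r$. It remains to bound $\Pr(\mathcal E_{j-1}\setminus\mathcal E_j)$.

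Let $k$ be an integer point nearest to $t^\circ/\delta_{j-1}$, with ties broken by a fixed rule, and put $\zeta=\xi_{j-1,k}$. Condition on $t^\circ$ and on all the vectors $\xi$ other than $\zeta$. Then $\zeta$ is still uniform on $[-1,1]^m$.

We claim that $\mathcal E_{j-1}$ does not depend on $\zeta$, and that on this event the calls of round $j$ do not depend on $\zeta$ either. For $j=1$ this is immediate. For $j\ge2$, changing $\zeta$ leaves $a_0,\dots,a_{j-2}$ unchanged and affects only coordinates in $V_{j-1}$. Suppose $\mathcal E_{j-1}$ holds for one value of $\zeta$. Induction over the rounds $i\le j-1$, using $(*)$ and $V_{j-1}\subseteq V_i$, shows that every other value produces the same calls and answers in those rounds. The calls of round $i$ also remain not $i$-critical. This proves the claim.

Assume $\mathcal E_{j-1}$, and consider a call $(s,\nu)$ of round $j$ that satisfies the first inequality of (3.5). Since $\Gamma\ge66m$,

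$$\|s/\delta_{j-1}-k\|_\infty\le\tfrac12+\tfrac16=\tfrac23.$$

The coefficient of $\zeta$ in $a_{j-1}(s)$ is therefore at least $4^{-m}\mu\tau_{j-1}\delta_{j-1}^2$. Hence the second inequality of (3.5) has conditional probability at most

$$\Big(\frac{24m4^m\delta_j^2}{\omega\mu\tau_j\tau_{j-1}\delta_{j-1}^2}\Big)^m\le C\Big(\frac{\delta_j^2}{\tau_j^2\delta_{j-1}^2}\Big)^m.$$

There are at most $N_j$ such calls. A union bound and (3.7) give

$$\Pr(\mathcal E_{j-1}\setminus\mathcal E_j)\le CQ\Big(\frac{\delta_j^3}{\tau_j^2\delta_{j-1}^2}\Big)^m.$$

Summing over $j$ proves (3.6). ∎

### 3.3. Choice of the scales.

**THEOREM 3.1.** *There are $c,\epsilon_0>0$, depending only on $m$ and $\kappa$, such that $Q_r(\epsilon)\ge c\epsilon^{-\beta_r}$ for all $r\ge1$ and $0<\epsilon\le\epsilon_0$. This holds for diagonal instances in which the $W_i$ are known in advance. It also holds if the algorithm only has to estimate the optimal value to within $\epsilon$.*

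*Proof.* Take admissible scales and a successful randomized algorithm, and use the same random seed in both runs. Lemma 3.3 remains valid after averaging over the seed. We first show that $\Pi\ge1/3$.

Suppose the algorithm outputs a feasible $X$. In the null run, the vector $(W_i\bullet X)_i$ is independent of $t^\circ$. By Lemma 3.1 and (3.3), this $X$ is $\epsilon$-optimal for the planted instance with probability at most $C\epsilon^{m/2}$. That is at most $1/3$ for large $\Gamma$, so success on the planted instance forces $\Pi\ge1/3$.

Suppose instead that it outputs an estimate. With probability at least $1/3$, both runs succeed. Their outputs then differ, because the optimal values are at least $3\epsilon$ apart.

Set $\epsilon_0=\Gamma^{-2}$. The two scales $1,\sqrt\epsilon$ are admissible, so the first bound of Lemma 3.3 gives

$$Q\ge c\epsilon^{-m/2}\quad\text{for any number of rounds.}\tag{3.8}$$

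Now let $q=\epsilon^{-1/(2-2\theta^r)}$, so that $q^m=\epsilon^{-\beta_r}$ and $q=\epsilon^{-1/2}q^{\theta^r}$. If $q^{\theta^r}<(8\Gamma)^2$, then (3.8) proves the theorem. Otherwise take

$$\delta_j=\tau_j^3\,q^{\theta^j-1},\qquad0\le j\le r.$$

These scales are admissible, since $\delta_0\le1$, $\delta_r=\sqrt\epsilon$, and $\delta_{j-1}/\delta_j=q^{\theta^j/2}/8\ge\Gamma$. The identity $3\theta^j=2\theta^{j-1}$ gives

$$\frac{\delta_j^3}{\tau_j^2\delta_{j-1}^2}=\frac{64\tau_j}{q}.$$

Thus (3.6) yields $1/3\le CQq^{-m}$, as required. ∎

*Remark* 3.1. In these instances $\|D\|\le4m$. The extreme eigenvalues of each $W_i$ are simple and at distance $\omega$ from the rest of the spectrum. The lower bound therefore holds under the gap condition [16, Assumption 5.1], with a constant gap and bounded data.

## 4. A max–min reformulation.

The algorithm needs coordinates in which an error $\delta$ in the outer variable costs only $O(\delta^2)$. Write

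$$\frac bw=\frac{(1+b)^2}{4w}-\frac{(1-b)^2}{4w},$$

and apply the identity $a^2/(4w)=\max_u(ua-u^2w)$ to both terms. In fractional programming this identity is known as the quadratic transform [12]. For $u\in\mathbb R^m$ and $y\in Y:=[0,1]^m$, it leads to

$$L_z(u,y)=d+\sum_i\big[(u_i+y_i)b_i-(u_i^2-y_i^2)w_i+u_i-y_i\big].$$

Completing squares gives

$$L_z(u,y)=F(z)-\sum_iw_i(u_i-u_i(z))^2+\sum_iw_i(y_i-y_i(z))^2,\tag{4.1}$$

where $u_i(z)=(1+b_i)/(2w_i)$ and $y_i(z)=(1-b_i)/(2w_i)$ lie in $[0,1]$.

For a nonempty compact convex set $Z\subseteq K$, let $\Phi_Z=\max_{z\in Z}L_z$. One call evaluates $\Phi_K$, because

$$\Phi_K(u,y)=\lambda_{\max}\Big(D+\sum_i(u_i+y_i)B_i-\sum_i(u_i^2-y_i^2)W_i\Big)+\sum_i(u_i-y_i).\tag{4.2}$$

Let $\gamma=v(\mathrm R_m)$, and put $u^*=u(z^*)$ for a maximizer $z^*$ of $F$ on $K$.

**LEMMA 4.1.** *The function $\Phi_Z(u,y)+\kappa\|u\|^2$ is jointly convex. For every $u\in\mathbb R^m$,*

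$$\min_{y\in Y}\Phi_Z(u,y)\le\max_ZF\le\gamma,\qquad\min_{y\in Y}\Phi_K(u,y)\ge\gamma-\kappa\|u-u^*\|^2.\tag{4.3}$$

*In particular, $\gamma=\max_{u\in Y}\min_{y\in Y}\Phi_K(u,y)$.*

*Proof.* By (4.1), each $L_z+\kappa\|u\|^2$ is convex, and hence so is their maximum. The function $L_z(u,y)$ is affine in $z$ and convex in $y$. The minimax theorem [13] therefore gives $\min_Y\max_ZL_z=\max_Z\min_YL_z$. Taking $y=y(z)$ in (4.1) proves the first inequality. Taking $z=z^*$ proves the last. ∎

For $t\ge0$, define the nonempty compact convex sets

$$T_Z(u,t)=\{y\in Y:\ \Phi_Z(u,y)\le\gamma+t\}.$$

Write $A\sqsupseteq A'$ if $A$ contains a translate of $A'$. This relation is transitive and is preserved by scaling. The next lemma shows that the sets $T_Z(u,t)$ at nearby values of $u$ have comparable shapes, however thin they are.

**LEMMA 4.2.** (a) *If $0<t\le t'$, then $T_Z(u,t)\sqsupseteq(t/t')\,T_Z(u,t')$.*

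(b) *If $\kappa\|u-u'\|^2\le t/2$, then $T_Z(u,t)\sqsupseteq\frac12T_Z(u',t)$.*

*Proof.* For (a), contract $T_Z(u,t')$ by the factor $t/t'$ toward a point of $T_Z(u,0)$, and use convexity in $y$.

For (b), choose $y''\in T_Z(2u-u',0)$. For each $y'\in T_Z(u',t)$, the joint convexity in Lemma 4.1 gives

$$\Phi_Z\Big(u,\frac{y'+y''}2\Big)\le\gamma+\frac t2+\kappa\|u-u'\|^2\le\gamma+t.\qquad∎$$

## 5. A matching algorithm.

### 5.1. Sampling the level sets of a model.

As in level methods [7], the answers received so far define a lower model of the function. The next calls are placed in its sublevel sets, using the following nets.

**LEMMA 5.1.** *Let $M\subset\mathbb R^m$ be nonempty, compact, and convex, and let $0<\lambda\le1$. There is a set $\mathcal N(M,\lambda)\subseteq M$ of at most $(9m/\lambda)^m$ points with the following property. If $T\subseteq M$ is compact and convex and $T\sqsupseteq\lambda M$, then*

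$$\operatorname{conv}(T\cap\mathcal N(M,\lambda))\sqsupseteq\tfrac12T.$$

*In particular, $T$ meets $\mathcal N(M,\lambda)$.*

*Proof.* The case of a single point is trivial. Otherwise work in the affine hull of $M$. By John's theorem [5], there are affine coordinates in which $M$ contains a unit ball and lies in a ball of radius $m$. Take a maximal $\lambda/4$-separated subset of $M$. Comparing volumes bounds its size by $(1+8m/\lambda)^m$.

The set $T$ contains a ball of radius $\lambda$, whose center we take as the origin. For a unit vector $p$, let $y$ maximize $\langle p,\cdot\rangle$ on $T$, so that $\langle p,y\rangle\ge\lambda$. The ball of radius $\lambda/4$ about $\frac34y$ lies in $T$ and contains a net point $y'$. Then

$$\langle p,y'\rangle\ge\tfrac34\langle p,y\rangle-\tfrac14\lambda\ge\tfrac12\langle p,y\rangle.$$

Comparing support functions proves the claim. ∎

For $m=1$, a uniform grid on the interval $M$ serves as the net.

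> **Level-set algorithm.**
>
> 1. Input scales $1=\delta_0>\delta_1>\dots>\delta_k>0$. Put $\eta_j=m\kappa\delta_j^2$ and $\lambda_j=\eta_j/(128\eta_{j-1})$. Set $\bar\gamma_0=+\infty$ and $M_0(u)=Y$ for all $u$.
> 2. For $j=1,\dots,k$, do the following.
>    * Let $U_j$ be the set of centers of the $\lceil1/\delta_j\rceil^m$ equal subcubes of $Y$.
>    * In one round, call the matrix in (4.2) for every $u\in U_j$ and every $y\in\mathcal N(M_{j-1}(u),\lambda_j)$.
>    * Let $Z_j$ be the convex hull of the points $z(xx^T)$ for all answers $x$ received so far.
>    * Put $\gamma_j=\max_{Z_j}F$ and $\bar\gamma_j=\min\{\bar\gamma_{j-1},\gamma_j+7\eta_j\}$.
>    * Define $M_j(u)=\{y\in Y:\Phi_{Z_j}(u,y)\le\bar\gamma_j\}$.
> 3. Output a convex combination of the matrices $xx^T$ with value $\gamma_k$. If $m=1$, convert it to a unit vector by Lemma 2.1.

Computing $\gamma_j$ and $M_j(u)$ requires no calls. In round $j$ we also allow *inexact answers*, meaning unit vectors whose Rayleigh quotient is within $\eta_j$ of the largest eigenvalue. Thus

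$$\Phi_K(u,y)-\eta_j\le\Phi_{Z_j}(u,y)\le\Phi_K(u,y)\tag{5.1}$$

at every pair called in round $j$. The second inequality holds everywhere.

### 5.2. Complexity analysis.

**LEMMA 5.2.** *For $1\le j\le k$, we have $\gamma_j\ge\gamma-5\eta_j$. Round $j$ makes at most $(2304\,m\,\delta_{j-1}^2/\delta_j^3)^m$ calls.*

*Proof.* The count follows from $|U_j|\le(2/\delta_j)^m$ and Lemma 5.1. We prove the accuracy by induction, together with

$$\bar\gamma_j\ge\gamma+2\eta_j,\qquad T_K(u,\eta_j)\sqsupseteq\tfrac1{64}M_j(u)\quad(u\in Y).\tag{5.2}$$

For $j=0$, (5.2) holds because $T_K(u,m\kappa)=Y$ by (4.1).

Assume (5.2) for $j-1$. Together with Lemma 4.2(a), it shows that every $u'\in U_j$ satisfies

$$T_K(u',\eta_j)\subseteq M_{j-1}(u'),\qquad T_K(u',\eta_j)\sqsupseteq2\lambda_jM_{j-1}(u').\tag{5.3}$$

Choose $u'\in U_j$ with $\kappa\|u'-u^*\|^2\le\eta_j$. By (4.3), some $y_0\in Y$ has $\Phi_{Z_j}(u',y_0)\le\gamma_j$. This point lies in $M_{j-1}(u')$, since the models increase with $j$ and $\gamma_j\le\gamma\le\bar\gamma_{j-1}$.

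By (5.3) and Lemma 5.1, the set $\frac12(y_0+T_K(u',\eta_j))$ contains a point $y$ for which $(u',y)$ is called in round $j$. Using (4.3), (5.1), and convexity, we obtain

$$\gamma-2\eta_j\le\Phi_{Z_j}(u',y)\le\tfrac12(\gamma_j+\gamma+\eta_j).$$

Hence $\gamma_j\ge\gamma-5\eta_j$, and so

$$\gamma+2\eta_j\le\bar\gamma_j\le\gamma+7\eta_j.\tag{5.4}$$

Now let $u\in Y$ be arbitrary, and choose $u'\in U_j$ with $\kappa\|u-u'\|^2\le\eta_j$. We have

$$T_K(u',\eta_j)\subseteq M_j(u')\subseteq M_{j-1}(u').$$

By (5.3), Lemma 5.1 applies to $T=M_j(u')$. By (5.1) and (5.4), all net points in $M_j(u')$ belong to the convex set $T_K(u',8\eta_j)$. Thus $T_K(u',8\eta_j)\sqsupseteq\frac12M_j(u')$. Lemma 4.2 now gives

$$T_K(u,\eta_j)\sqsupseteq\tfrac18T_K(u,8\eta_j)\sqsupseteq\tfrac1{16}T_K(u',8\eta_j)\sqsupseteq\tfrac1{32}M_j(u')\sqsupseteq\tfrac1{64}M_j(u).$$

The last step uses $M_j(\cdot)=T_{Z_j}(\cdot,\bar\gamma_j-\gamma)$ and $\bar\gamma_j-\gamma\ge2\eta_j$. This proves (5.2). ∎

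**THEOREM 5.1.** *Let $r\ge1$ and $0<\epsilon\le1$. With suitable scales, the level-set algorithm finds an $\epsilon$-optimal solution of every normalized instance of $(\mathrm R_m)$ in at most $r$ rounds, using at most*

$$2(9216\,m)^m\,(5m\kappa/\epsilon)^{\beta_r}$$

*calls. Answers accurate to $\epsilon/5$ suffice. For $m=1$, the output is an $\epsilon$-optimal unit vector for* (P).

*Proof.* Put $q=(5m\kappa/\epsilon)^{1/(2-2\theta^r)}$ and $\widehat\delta_j=2^{r-j}q^{\theta^j-1}$ for $0\le j\le r$. This sequence decreases from $2^r$ to $\sqrt{\epsilon/(5m\kappa)}<1$, and

$$\widehat\delta_{j-1}^{\,2}/\widehat\delta_j^{\,3}=4q\,2^{j-r}.$$

Use its terms below $1$ as $\delta_1,\dots,\delta_k$. Replacing the preceding term by $\delta_0=1$ does not increase the first ratio. By Lemma 5.2, the error is at most $5\eta_k=\epsilon$, and the number of calls is at most

$$\sum_{j=1}^r(9216\,m\,q\,2^{j-r})^m\le2(9216\,m\,q)^m.$$

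Finally, $\eta_j\ge\eta_k=\epsilon/5$ for every $j$. ∎

Since $\beta_r\le3m/2$, this completes the proof of Theorem 2.1. Its uniformity in $r$ also determines the optimal depth.

**COROLLARY 5.1.** *Fix $m$ and $\kappa>1$, and let $\epsilon$ be sufficiently small. The following hold in the model of section 2.*

(a) *For each sufficiently large constant $A$, the least $r$ with $Q_r(\epsilon)\le A\epsilon^{-m/2}$ is $\log_{3/2}\ln\epsilon^{-1}+O(1)$. The additive term depends only on $A,m,\kappa$.*

(b) *If each round may contain at most $p$ calls, the optimal number of rounds is*

$$\Theta\Big(\frac{\epsilon^{-m/2}}p+\ln\Big(2+\frac{\ln\epsilon^{-1}}{\ln(2+p\epsilon^{m/2})}\Big)\Big).$$

*Proof.* Put $\Lambda=\ln\epsilon^{-1}$. Since $1\le(1-\theta^r)^{-1}\le3$, Theorem 2.1 gives

$$c\exp(m\theta^r\Lambda/2)\le\epsilon^{m/2}Q_r(\epsilon)\le C\exp(3m\theta^r\Lambda/2).\tag{5.5}$$

This implies (a).

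For (b), put $\chi=2+p\epsilon^{m/2}$. An algorithm with $r$ rounds has $rp\ge Q_r(\epsilon)$. By (5.5), $r\ge c\epsilon^{-m/2}/p$ and $\theta^r\Lambda\le Cr\ln\chi$. The latter gives $\Lambda/\ln\chi\le C3^r$. Since $r\ge1$, these inequalities prove the lower bound.

Conversely, take the least $r\ge1$ with $3m\theta^r\Lambda/2\le\ln\chi$. Then $r=O(\ln(2+\Lambda/\ln\chi))$, and $C\chi\epsilon^{-m/2}$ calls suffice. Splitting each round into groups of at most $p$ calls gives at most $r+C+2C\epsilon^{-m/2}/p$ rounds. ∎

We finally return to running time, counting real arithmetic operations and square roots. We use the Lanczos bound of [6] in the form of [16, Theorem 5.4]. For a symmetric matrix with at most $N$ nonzero entries ($N\ge n$) and norm at most $\rho$, it provides an answer accurate to $\eta$, with probability at least $1-\sigma$, in time $O(N\sqrt{\rho/\eta}\,\log(n/\sigma))$.

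**COROLLARY 5.2.** *Consider a normalized instance of* (P) *with $N$ nonzero entries, and let $\rho=\|D\|+\kappa+2$. For $\epsilon,\sigma\in(0,1)$, a unit vector $x$ with $f(x)\ge v(\mathrm P)-\epsilon$ can be found with probability at least $1-\sigma$ in time*

$$O\Big(\frac{N\sqrt{\kappa\rho}}{\epsilon}\,\log\frac{2n\kappa}{\epsilon\sigma}\Big).$$

*No eigenvalue gap is assumed.*

*Proof.* Apply Theorem 5.1 with $r=\lceil\log_{3/2}\ln(5\kappa/\epsilon)\rceil$. There are at most $Q=O(\sqrt{\kappa/\epsilon})$ calls, each to a matrix of norm at most $\rho$. Answer each by the Lanczos method, with accuracy $\epsilon/5$ and failure probability $\sigma/Q$.

Each set $M_j(u)$ is the intersection of $Y$ with at most $Q$ explicit intervals, and at most $Q$ such sets are needed. By Lemma 2.1, all the values $\gamma_j$ are found by examining each pair of answers once. The problem for one pair has a closed-form solution [16, section 2]. This work takes $O(Q^2)=O(\kappa/\epsilon)$ operations, and the final rank reduction takes $O(N)$. ∎

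Corollary 5.2 lowers the power of $1/\epsilon$ in [16, Corollary 5.1] from $7/2$ to $1$. It also supplies the approximate solution asked for in [16, Remark 5.1]. Two approximate eigenvectors suffice for the recovery, and no eigenspace has to be computed.

*Remark* 5.1. The proofs of the bounds for $(\mathrm R_m)$ use a call only to maximize a linear function over $K$. Theorem 2.1 therefore also holds for maximizing $m$ normalized linear ratios plus a linear function over a compact convex set given by a linear optimization oracle.

*Remark* 5.2. For $m\ge2$, the lower bound applies to the problem on the sphere, since the hard instances are diagonal. The upper bound for general matrices is proved only for $(\mathrm R_m)$. The lower bound does not cover methods that read matrix entries, multiply by arbitrary vectors, or treat a generalized eigenvalue problem or semidefinite program as one step. We have not optimized the dependence on $m$ and $\kappa$, and we make no claim about practical speed.
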